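# On the Density Threshold of Causal Domains: When Random Initial States Permit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Michael (2007) showed that, if factoring is hard, causal domains cannot be learned from their initial and final states, even when every law has at most two preconditions and only one law is non-monotone. His initial states are highly correlated. We ask how far this hardness extends when the fluents are independent, each initially true with a fixed rational probability $p$. For laws with at most $k$ preconditions ($k\ge2$ fixed), a constant number of which are non-monotone, the answer changes at $p=1-1/k$. Above this density, all such domains are learnable in polynomial time with unrestricted queries, however many hidden steps they take. At and above it, those whose effects are all positive are learnable to any fixed error in polynomial time from observations alone. Below it, if factoring is hard, some fixed error cannot be reached in polynomial time, even with unrestricted queries, positive effects, one non-monotone law, and logarithmically many steps. The uniform distribution thus separates two preconditions from three.

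## Introduction

An agent that acts on its environment often sees the outcome only after a chain of indirect effects has run its course. Michael (2007) formalized the problem of learning to predict such outcomes, and proved it intractable under cryptographic assumptions. He named restricted probability distributions and more powerful oracles among the possible ways around this result.

His reduction suggests that the distribution should matter. It simulates the circuits of Kharitonov (1993), which are hard to learn on uniformly random inputs. But a causal domain has no private memory. The wires of the circuit are fluents, and the simulation needs every internal wire to start out false. In a random initial state a constant fraction of them start out true, and the laws spread the damage. The distribution therefore determines what a domain can compute, as well as which examples the agent sees.

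We show that this effect has a sharp threshold. Let each of $n$ fluents be initially true with probability $p$, independently. Fix $k\ge2$, and consider domains with at most $k$ preconditions per law and a constant number of non-monotone laws. The task is to predict the entire final state with error at most $\varepsilon$.

| Density | Effects | Access | Running time |
|---|---|---|---|
| $p>1-1/k$ | arbitrary | queries | $\mathrm{poly}(n,1/\varepsilon)$ |
| $p\ge1-1/k$ | positive | observations | $n^{O(1/\varepsilon^2)}$ |
| $p\ge1-1/k$ | positive | queries | $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ |
| $p<1-1/k$ | positive | queries | not polynomial for some fixed $\varepsilon$, if factoring is hard |

The positive results do not restrict the number of monotone laws, their cycles, or the number of hidden steps. They cover Michael's hard domains with two preconditions, which become learnable to any fixed error under the uniform distribution.

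The negative result shows that hardness survives at every smaller density. It uses one non-monotone law and $O(\log n)$ steps, as in Michael's Corollary 2, and it lets the agent choose entire initial states. It concerns a small fixed error rather than weak learning, and we show that this is unavoidable.

We first recall the framework, then prove the positive and the negative results. We close with related work and with what remains open.

## Causal Laws and Their Runs

We use the semantics of Michael (2007). A *state* assigns a truth value to each of the $n$ fluents in a set $\mathcal F$.

**Definition 1 (Laws and Runs)** *A **causal law of order** $k$ has the form "$S$ causes $L$", written $S\to L$. Here $S$ is a possibly empty set of at most $k$ literals, the preconditions, and $L$ is a literal, the effect. The law is **monotone** if all its literals are positive, and **enabled** in a state that satisfies $S$. A **domain** is a set of laws. In one step, the effects of all enabled laws are made to hold, and the other fluents keep their values. The **run** from a state is the resulting sequence of states at times $0,1,2,\dots$*

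A domain is *total* if no state enables contradictory effects and every run reaches a state that is its own successor, the *final state*. Our distributions have full support, so only total domains define a learning problem.

**Definition 2 (Domain Classes)** *The class $\mathcal C(k,r)$ consists of the total domains with laws of order $k$, at most $r$ of them non-monotone. Its subclass $\mathcal C^+(k,r)$ consists of the domains in which every effect is a positive literal.*

The domains that Michael constructs for his Corollary 2 lie in $\mathcal C^+(2,1)$.

## Learning from Independently Drawn Fluents

Fix integers $k\ge2$ and $r\ge1$, and a rational *density* $p\in(0,1)$. Put $q=1-p$. Implicit constants and degrees of polynomials may depend on $k$, $r$, and $p$. We ignore the exponentially small error of simulating biased coins with fair ones.

**Definition 3 (Learning at a Given Density)** *An **observation** is an initial state, with each fluent true independently with probability $p$, together with its final state. A **query** returns the final state of any initial state that the learner chooses. An algorithm **learns a class to error $\varepsilon$ at density $p$** if, for every domain in the class, with probability at least $39/40$ it returns a hypothesis that predicts the final state of a fresh observation with probability at least $1-\varepsilon$.*

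Our time bounds also cover the evaluation of the hypothesis, whose form is otherwise unrestricted. For the positive results it suffices to achieve expected error $O(\varepsilon)$, by Markov's inequality and rescaling. Repetition and validation then give any desired confidence.

Michael also considers *recognitive* hypotheses. These only decide whether a proposed final state is correct, when the proposal is wrong half of the time. A predictor yields a recognizer with no larger error. Our negative result also holds for recognizers, where, as in his reduction, the wrong proposals differ from the truth in one output fluent.

## Positive Results in Dense Environments

In this section we identify an initial state with its set $Z$ of **false** fluents. Let $\nu_q$ be the distribution that puts each fluent in $Z$ independently with probability $q$. Then $p\ge1-1/k$ means $kq\le1$.

Fix a domain $c\in\mathcal C(k,r)$ and a fluent $v$, and let $f_v(Z)$ be the final value of $v$. Let $R$ consist of $v$ and all fluents mentioned in non-monotone laws, so that $\rho=|R|\le r(k+1)+1$. Fluents in $R$ are *special*, and the others are *ordinary*. An ordinary fluent never turns false. The *type* of a monotone law $S\to u$ is the pair $(S\cap R,u)$.

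### Small Explanations of Final Values

**Definition 4 (Anchors)** *An **anchor** of $Z$ is a set $T\subseteq Z$ such that $f_v(Z')=f_v(Z)$ whenever $T\subseteq Z'\subseteq Z$.*

To keep a fluent false, one must block every law that causes it. A monotone law can be blocked by one of at most $k$ fluents, each false with probability $q$. This is the reason that anchors are small when $kq\le1$.

**Lemma 1 (Anchors above the Threshold)** *If $kq<1$ and $0<\eta<1/2$, then $Z\sim\nu_q$ has an anchor of size $O(\log(n/\eta))$, except with probability $\eta$.*

**Proof:** A run visits at most $N=(n+1)2^\rho$ distinct states, so it is final by time $N$. Its *trace* $\sigma=(\sigma_0,\dots,\sigma_N)$ is its restriction to $R$ at times $0,\dots,N$. The trace determines $f_v$.

There are few traces. For each of the at most $\rho2^\rho$ types with a special effect, record the first time, if any, at which some law of that type has all its ordinary preconditions true. These times and $\sigma_0$ determine $\sigma$ step by step. Hence at most $2^\rho(N+2)^{\rho2^\rho}=n^{O(1)}$ traces occur.

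Fix a trace $\sigma$. For a set $Y$ of ordinary fluents, define the *driven run* from $Y$ as follows. The special fluents follow $\sigma$. The ordinary fluents start false exactly on $Y$ and obey the laws. Call $Y$ *safe* if, in this run, no monotone law with a special effect $u$ is enabled at a time $t<N$ with $u$ false in $\sigma_{t+1}$. By monotonicity, supersets of safe sets are safe.

Suppose that $Z$ has trace $\sigma$ and that $Y\subseteq Z\setminus R$ is safe. We claim that $Y\cup(Z\cap R)$ also has trace $\sigma$. If its run follows $\sigma$ through time $t$, then it is the driven run through time $t$. At that time it enables the same non-monotone laws as the run from $Z$, and at least the same monotone laws. By safety, any additional special effect is true in $\sigma_{t+1}$ anyway. This proves the claim by induction. Applying it to the supersets of $Y$ within $Z\setminus R$ shows that $Y\cup(Z\cap R)$ is an anchor of $Z$.

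We now enumerate safe sets. A *demand* $(S,t)$ asks that some member of $S$ be false at time $t$. Safety is a conjunction of demands: one demand $(S\setminus R,t)$ for each monotone law $S\to u$ with $u\in R$, and each $t<N$ with $S\cap R$ true in $\sigma_t$ and $u$ false in $\sigma_{t+1}$. Start with these demands and with $Y=\emptyset$. Repeatedly remove a demand $(S,t)$ with the largest $t$, breaking ties in a fixed way.

- If $S$ meets $Y$, do nothing.
- Otherwise choose $u\in S$, failing if $S$ is empty. Add $u$ to $Y$ with *deadline* $t$. For each law $S'\to u$ and each $t'<t$ with $S'\cap R$ true in $\sigma_{t'}$, add the demand $(S'\setminus R,t')$.

Output $Y$ when no demands remain. Each choice has at most $k$ options and adds a new fluent, so there are at most $k^j$ outputs of size $j$.

Every output is safe. The times of the removed demands never increase, so every demand $(S,t)$ contains a member of $Y$ with deadline at least $t$. By induction on time, each member of $Y$ stays false through its deadline in the driven run from $Y$. All demands are therefore met.

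Every $Z$ with trace $\sigma$ contains an output. Its run meets the initial demands. If we always choose a fluent $u$ that is false at time $t$ in this run, then $u\in Z$, and the run meets the new demands too.

Consequently, if $Z$ has no anchor of size at most $w+\rho$, it contains an output of size greater than $w$ for some trace. This has probability at most $n^{O(1)}\sum_{j>w}(kq)^j$. $\square$

At $kq=1$ the union bound over traces fails. For positive effects we can use trees that do not depend on the trace.

**Lemma 2 (Anchors at the Threshold)** *If $kq\le1$ and $c\in\mathcal C^+(k,r)$, then for every integer $w\ge1$ the set $Z\sim\nu_q$ has an anchor of size at most $\rho w$, except with probability $4\rho/w$.*

**Proof:** For each $u\in R$ we define a tree whose vertices are sequences of distinct fluents. The root is $(u)$, where $u$ has *level* $\ell(u)=0$. A monotone law is *unblocked* in a sequence if the sequence contains its effect and none of its preconditions. If such laws exist, select one whose effect $y$ comes earliest in the sequence, breaking ties in a fixed way. Each child appends one precondition of this law, with level $\ell(y)+1$. Along a branch the position of the selected effect never decreases. Hence levels are non-decreasing within each sequence.

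Given $Z$, let $a(y)\in\{0,1,\dots,\infty\}$ be the first time at which $y$ is true in its run. For $u\in R\cap Z$, descend the tree while maintaining
$$a(y)\ge a(u)-\ell(y)\ge1\quad\text{for every } y \text{ in the sequence.}\tag{1}$$
Stop if no law is unblocked, or if the selected effect $y$ has $a(u)-\ell(y)=1$. Otherwise $a(y)\ge2$, so the selected law has a precondition $y'$ with $a(y')\ge a(y)-1$. Append $y'$. Let $T_u\subseteq Z$ be the set of fluents in the last sequence. It has the following property.

$(*)$ If $y\in T_u$ and $a(u)-\ell(y)\ge2$, then every monotone law with effect $y$ has a precondition in $T_u$ of level at most $\ell(y)+1$.

Indeed, when we stop, $y$ precedes the selected effect, if there is one. So the law has a precondition in $T_u$. Consider the first such precondition to be appended. If it comes no later than $y$, its level is at most $\ell(y)$. Otherwise it was appended while the law was unblocked. The effect then selected came no later than $y$, so its level is at most $\ell(y)+1$.

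Let $T$ be the union of the sets $T_u$, and let $T\subseteq Z'\subseteq Z$. We prove two statements about the run from $Z'$, by induction on $t$:

1. Every fluent that is true at time $t$ in the run from $Z$ is true at time $t$.
2. Every $y\in T_u$ with $t<a(u)-\ell(y)$ is false at time $t$.

Both hold at time $0$. If they hold at time $t$, then the two runs agree on $R$ at that time, and enable the same non-monotone laws. The first statement follows at time $t+1$. For the second, let $t+1<a(u)-\ell(y)$. At time $t$ the fluent $y$ is false, and by $(*)$ no monotone law with effect $y$ is enabled. An enabled non-monotone law with effect $y$ would give $a(y)\le t+1$, contrary to (1). The induction is complete, and since $v\in R$, the set $T$ is an anchor.

It remains to bound $|T_u|$. Consider any tree with at most $k$ children per vertex, whose non-root vertices carry fluents that are distinct along each branch. Let $s_w$ be the supremum, over such trees, of the probability that some path of $w$ steps from the root carries only members of $Z$. Thus $s_0=1$.

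Such a path exists through a given child with probability at most $qs_{w-1}$, since the fluent of that child does not recur below it. These events are increasing in $Z$. By the inequality of Harris (1960), the probability that all of them fail is at least the product of their failure probabilities. Therefore
$$s_w\le1-(1-s_{w-1}/k)^k\le s_{w-1}-s_{w-1}^2/4,$$
where we used $(1-s/k)^{k/2}\ge1-s/2$. Induction gives $s_w\le4/(w+4)$. A union bound over $u\in R$ finishes the proof. $\square$

### Passive Learning through Noise Stability

With positive effects, predicting a few fluents is enough. Let $E$ be the set of effects of the non-monotone laws. The learner does not know $E$, but it has size at most $r$.

**Lemma 3 (Completing a Final State)** *Let $c\in\mathcal C^+(k,r)$. At any density, one can build from observations, in time $\mathrm{poly}(n,1/\varepsilon)$, a procedure with the following property. Given an initial state and the members of $E$ that are finally true, it returns the final state with expected error at most $\varepsilon$.*

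**Proof:** There are at most $\Lambda=(n+1)^{k+1}$ possible monotone laws of order $k$. A state *violates* a law if it enables the law and makes its effect false. As in Valiant's (1984a) elimination algorithm, keep those laws that are violated by none of $s=\lceil\Lambda/\varepsilon\rceil$ observed final states. All monotone laws of $c$ are kept. By symmetry, a given law is kept and then violated by a fresh final state with probability at most $1/(s+1)$. So, except with probability $\varepsilon$, a fresh final state violates no kept law.

Take the initially true fluents and the given members of $E$, and close this set under the kept laws. By induction on time, the closure contains every fluent that becomes true in the run. If the final state violates no kept law, the closure contains nothing else. $\square$

**Theorem 4 (Learning from Observations)** *If $p\ge1-1/k$, then $\mathcal C^+(k,r)$ is learnable to error $\varepsilon$ at density $p$ from observations alone, in time $n^{O(1/\varepsilon^2)}$.*

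**Proof:** Fix $v$. Draw $Z\sim\nu_q$, and obtain $Z'$ by resampling each fluent independently with probability $\gamma$. For each set that has an anchor of size at most $\rho w$, fix one such anchor. If both $Z$ and $Z'$ have one, and no member of either anchor is resampled, then
$$f_v(Z)=f_v(Z\cap Z')=f_v(Z').$$
The set of resampled fluents is independent of $Z$, and also independent of $Z'$. Lemma 2 with $w=\lceil\gamma^{-1/2}\rceil$ gives
$$\Pr[f_v(Z)\ne f_v(Z')]\le8\rho/w+2\rho w\gamma=O(\sqrt\gamma).$$

View $f_v$ as $\pm1$-valued, and expand it in the orthonormal Fourier basis of $\nu_q$. The left side equals $\frac12\sum_S(1-(1-\gamma)^{|S|})\hat f_v(S)^2$. Taking $\gamma=\varepsilon^2$, the Fourier weight above degree $1/\varepsilon^2$ is $O(\varepsilon)$.

The low-degree algorithm learns a function with weight $O(\varepsilon)$ above degree $d$ to error $O(\varepsilon)$, from random examples, in time $\mathrm{poly}(n^d,1/\varepsilon)$ (Linial, Mansour, & Nisan 1993; Furst, Jackson, & Smith 1991). Apply it to every fluent. For each of the $O(n^r)$ candidates for $E$, combine the corresponding predictors with Lemma 3. The right candidate has expected error $O(\varepsilon)$. Return the candidate that does best on a fresh sample of size $\mathrm{poly}(n,1/\varepsilon)$. $\square$

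### Active Learning through Thinning

With queries, an agent can experiment at a much higher density, where very few fluents are false. We show that learning is easy there, and that anchors carry the result back to density $p$.

**Lemma 5 (Frugal Decision Trees)** *There is a constant $K=K(k,r)$ such that $f_v$ has a decision tree with the following property. At every point, if $j$ of the fluents read so far were initially false, then at most $K(j+1)$ fluents have been read.*

**Proof:** Let $Q$ be the set of fluents read so far. Begin by reading $R$. Let $c_Q$ consist of the laws that mention only fluents in $Q$; these include all non-monotone laws. Besides the *real* run, consider two runs determined by the values read. The *lower* run applies $c_Q$ to the initial state restricted to $Q$. The *upper* run applies $c$ to the initial state with all fluents outside $Q$ made true. Those fluents are ordinary, and stay true.

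If the lower and upper runs agree on $Q$ through time $t$, so does the real run. Indeed, while all three agree on $Q$, their enabled laws with effects in $Q$ are nested in the order lower, real, upper, and differ only by monotone laws. The next real state on $Q$ therefore lies between the other two.

If the lower and upper runs agree on $Q$ forever, output their final value of $v$. Otherwise let them first disagree at time $t+1$, on a fluent $u\in Q$. Then $u$ is false at that time in the lower run, and some monotone law $S\to u$ outside $c_Q$ is enabled at time $t$ in the upper run. Read the non-empty set $S\setminus Q$, and begin a new round. Call the round *idle* if all fluents just read were initially true. The selected law is then enabled at time $t$ in the real run.

No two idle rounds select laws of the same type. Suppose that they do, with effect $u$, and with time $t$ in the earlier round and $t'$ in the later one. We show that the later lower run has $u$ true at time $t'+1$, which is a contradiction.

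- Suppose that $t'\ge t$. The earlier law now belongs to $c_Q$. Its ordinary preconditions are still true at time $t'$, and its special preconditions are those of the later law. So it is enabled at time $t'$ in the real run, and hence in the later lower run.
- Suppose that $t'<t$. The fluent $u$ is true at time $t'+1\le t$ in the real run, and hence in the earlier lower run. Both lower runs agree with the real run at time $t'$, and the later one only has additional monotone laws. So it too has $u$ true at time $t'+1$.

The effect selected in a round is special, or is one of the $j$ fluents found initially false. There are thus at most $2^\rho(\rho+j)$ completed idle rounds, and at most $j$ other completed rounds. Each round reads at most $k$ fluents. $\square$

**Lemma 6 (Learning from Small Anchors)** *Suppose that $Z\sim\nu_q$ has an anchor of size at most $w$, except with probability $\eta<1/2$. Given $w$ and $\eta$, a learner with queries can find a predictor for $f_v$ with expected error at most $4\eta$ under $\nu_q$, in time $2^{O(w)}\mathrm{poly}(n,1/\eta)$.*

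**Proof:** Enlarge $K$ so that $\beta=4^{-K}<q$. If the tree of Lemma 5 reads more than $D\ge K$ fluents, then at least $D/K-1$ of the first $D$ are false. Under $\nu_\beta$ this has probability at most
$$2^D\beta^{D/K-1}=4^K2^{-D}.$$
Represent each fluent by $2K$ uniform bits, and let it be false when all of them are zero. Then $f_v$ becomes a function of uniform bits that is within distance $4^K2^{-D}$ of a decision tree of depth $2KD$.

We use the following result of Kushilevitz and Mansour (1993). Given membership queries to a function within distance $\zeta$ of a decision tree of depth $d$, their algorithm finds a hypothesis with error $O(\zeta)$ under the uniform distribution, except with probability $\eta$. Its time is polynomial in the number of variables, $2^d$, $1/\zeta$, and $\log(1/\eta)$. Taking $D=O(\log(1/\zeta))$, we can learn $f_v$ under $\nu_\beta$ to any error $\zeta$ in time $\mathrm{poly}(n,1/\zeta,\log(1/\eta))$.

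Define the constant $\pi\in(0,1)$ by $q(1-(1-\pi)^2)=\beta$, and put $m=1+\lceil\pi^{-w}\ln(1/\eta)\rceil$. Learn a hypothesis $g$ with error at most $\eta/m^2$ under $\nu_\beta$. Draw sets $U_1,\dots,U_m\subseteq\mathcal F$, including each fluent in each set independently with probability $\pi$. On input $Z$, form the symmetric array
$$g\big(Z\cap(U_i\cup U_j)\big),\qquad i\ne j.$$
Output the value of the first constant row, or $0$ if there is none.

Each argument of $g$ has distribution $\nu_\beta$. So, except with probability $2\eta$, all entries equal the corresponding values of $f_v$. Except with a further probability $2\eta$, some $U_i$ contains an anchor of $Z$. Row $i$ is then constant with value $f_v(Z)$. Every other row shares an entry with row $i$, so every constant row has this value. $\square$

**Theorem 7 (Learning with Queries)** *With queries, at density $p$:*

*(i) If $p>1-1/k$, then $\mathcal C(k,r)$ is learnable to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

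*(ii) If $p\ge1-1/k$, then $\mathcal C^+(k,r)$ is learnable to error $\varepsilon$ in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$.*

**Proof:** We may assume that $\varepsilon<1/2$. For (i), apply Lemmas 1 and 6 to every fluent, with $\eta=\varepsilon/n$ and $w=O(\log(n/\varepsilon))$. For (ii), apply Lemmas 2 and 6 to every fluent, with $\eta=\varepsilon$ and $w=O(1/\varepsilon)$. Then use Lemma 3 and try all candidates for $E$, as in Theorem 4. $\square$

## Negative Results in Sparse Environments

Assume from now on that $p<1-1/k$, so that $kq>1$. We need a domain that computes a hard function from a constant fraction of the random initial states. It must also reveal nothing more when the agent sets its internal fluents deliberately.

### Computing from Random Initial States

A *monotone formula of depth $d$* is a complete binary tree of AND and OR gates, whose leaves are labelled by fluents or by the constants $0$ and $1$.

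**Definition 5 (Relays)** *A **relay** for a monotone formula is a tree of new fluents, with laws, built by the following rules. The children $u_i$ of a root $u$ are the roots of disjoint relays of equal height, and the height of $u$ is one more.*

- *A **leaf** $u$ is a relay of height $1$ for its label. It has the law $\{y\}\to u$ for a fluent label $y$, the law $\emptyset\to u$ for label $1$, and no law for label $0$. It is **sound** if it is initially false.*
- *A **gate** $u$ is a relay for the AND or the OR of the formulas of its two children. It has the law $\{u_1,u_2\}\to u$ for AND, and the laws $\{u_1\}\to u$ and $\{u_2\}\to u$ for OR. It is **sound** if it is initially false and both children are sound.*
- *A **repeater** $u$ has $k$ children that are relays for one formula, and is a relay for that formula. It has the law $\{u_1,\dots,u_k\}\to u$. It is **sound** if it is initially false and some child is sound.*

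**Lemma 8 (Properties of Relays)** *There are constants $\theta>0$ and $h$ such that every monotone formula $\varphi$ of depth $d$ has a relay of any prescribed height $H\ge1+d(h+1)$, with at most $k^H$ fluents, whose root is sound with probability at least $\theta$. Only the laws of its leaves depend on the labels of $\varphi$.*

*Moreover, in any run where no fluent turns false and no other law has its effect in the relay:*

*(a) The value of the root at time $t$ is determined by the initial values of the relay and the values of the labels at times at most $t-H$.*

*(b) If $\varphi$ is true at time $t$, the root is true at time $t+H$.*

*(c) A sound root is false before time $H$, and its value at time $t+H$ is the value of $\varphi$ at time $t$.*

**Proof:** If each child of a repeater is sound with probability $s$, then the repeater is sound with probability
$$\psi(s)=q\big(1-(1-s)^k\big).$$
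The function $\psi$ is increasing, with $\psi(0)=0$ and $\psi'(0)=kq>1$. So there are $\theta\in(0,q]$ and $\xi>1$ such that $\psi(s)\ge\min(\xi s,\theta)$ for all $s\in[0,1]$. Choose $h$ with $\xi^hq\theta^2\ge\theta$.

A leaf is sound with probability $q\ge\theta$. A gate whose children are each sound with probability at least $\theta$ is sound with probability at least $q\theta^2$. Placing $h$ levels of repeaters above $k^h$ disjoint copies of its relay restores the bound $\theta$. This gives height $1+d(h+1)$ by recursion. Further levels of repeaters preserve the bound.

Statements (a)–(c) follow by induction on the height. Leaves and gates are immediate, since values never decrease. For (c) at a repeater, a sound child blocks the only law until $H-1$ steps after $\varphi$ becomes true. At that time all children are true, by (b). $\square$

### Guarding against Experimentation

An unsound relay could leak information about its labels. We therefore test its soundness with a second relay. Fluents that start out true in the second relay can only make it raise its alarm sooner.

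Let $\varphi$ be a monotone formula of depth $d\ge1$ over a set $X$ of *input* fluents. Take a *main* relay for $\varphi$, with root $M$ and height $H=O(d)$. By Definition 5, the statement "$M$ is not sound" is a monotone formula of depth $O(H)$ in the initial values of the main relay. Choose $\tau>H$, with $\tau=O(H)$, large enough for Lemma 8 to provide three more relays on disjoint fluents:

- an *alarm*, with root $W$ and height $\tau-1$, for this last formula;
- a *timer*, with root $C$ and height $\tau$, for the constant $1$;
- a *delay*, with root $B$ and height $\tau-H$, for the one-leaf formula $M$.

The domain $c_\varphi$ consists of the four relays, two new fluents $A$ and $O$, the laws
$$\{W\}\to A,\qquad\{C\}\to A,\qquad\{B,\overline A\}\to O,$$
and the *erasing laws* $\{A\}\to u$ for all fluents $u\ne O$. It belongs to $\mathcal C^+(k,1)$. For $b\in\{0,1\}$, let $c_b$ be the same domain with every leaf of the main relay labelled by the constant $b$.

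Call an initial state *good* if all four roots are sound and both $A$ and $O$ are false. This event is independent of the input fluents, and has probability at least $\theta^4q^2$.

**Lemma 9 (One Experiment Reveals One Value)** *Consider any initial state, with values $x$ on $X$, and let $b=\varphi(x)$. The domains $c_\varphi$ and $c_b$ reach the same final state from it, within $\tau+2$ steps. In that state all fluents other than $O$ are true. If the initial state is good, the final value of $O$ is $b$.*

**Proof:** First run either domain without the erasing laws, so that Lemma 8 applies. Let $a$ be the first time at which $A$ is true. By (b) for the timer, $a\le\tau+1$. Restoring the erasing laws changes nothing through time $a$. At time $a+1$ they make every fluent other than $O$ true. The non-monotone law is disabled from time $a$ on. Thus $O$ is finally true exactly when it is initially true or $B$ is true at some time before $a$.

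The value of $a$ is determined by the initial value of $A$ and the values of $W$ and $C$ through time $\tau-1$. By (a), these depend only on the initial state, and not on the labels of the main relay. So $a$ is the same in both domains.

By (a) for the delay, it remains to compare the values of $M$ at times at most $a-1-(\tau-H)$.

- If $a\le\tau$, these times are less than $H$. By (a), the labels do not matter.
- If $a=\tau+1$, then $W$ is false at time $\tau-1$. By (b) for the alarm, $M$ is sound. By (c), in both domains $M$ is false before time $H$ and equals $b$ at time $H$.

Finally, let the initial state be good. By (c), both $W$ and $C$ are false through time $\tau-1$, so $a=\tau+1$. Again by (c), $B$ is false before time $\tau$ and equals $b$ at time $\tau$. $\square$

### From Pseudorandom Functions to Domains

We assume that there are *pseudorandom functions in* $\mathtt{NC}^1$. These are efficiently sampled Boolean functions, each with a fan-in-two circuit of logarithmic depth, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage. Naor and Reingold (2004) construct them from the hardness of factoring Blum integers. This is the Factoring Assumption of Michael's Corollary 2.

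The next lemma follows the method of Dachman-Soled *et al.* (2009), who combine slice functions with the hardness amplification of O'Donnell (2004). We prove the version that we need.

**Lemma 10 (Hard Monotone Formulas)** *If there are pseudorandom functions in $\mathtt{NC}^1$, then for each large even $\lambda$ there is a distribution on monotone formulas $\varphi$ of depth $O(\log\lambda)$ with the following properties. All the formulas have the same gates and the same set of inputs, of size between $\lambda$ and $\mathrm{poly}(\lambda)$. Every polynomial-time learner with membership queries to $\varphi$ has expected error at least $1/8-o(1)$ on a fresh input of density $p$.*

**Proof:** Let $D$ be the least integer with $(9/8)^D\ge\lambda+1$, and let $m=3^D=\mathrm{poly}(\lambda)$. Let $\Phi$ be a pseudorandom function on pairs $(i,y)$, with $1\le i\le m$ and $y\in\{0,1\}^\lambda$. Writing $|y|$ for the number of ones, define
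$$g_i(y)=\begin{cases}1&\text{if }|y|>\lambda/2,\\ \Phi(i,y)&\text{if }|y|=\lambda/2,\\ 0&\text{if }|y|<\lambda/2.\end{cases}$$
Threshold functions have monotone formulas of logarithmic depth (Valiant 1984b). When $|y|=\lambda/2$, the literal $\overline{y_j}$ is equivalent to "at least $\lambda/2$ of the other bits are one" (Berkowitz 1982). Pushing negations to the leaves therefore gives a monotone formula of depth $O(\log\lambda)$ for $g_i$. Let $G$ apply $D$ levels of three-way majorities to $g_1(y^1),\dots,g_m(y^m)$.

Obtain each bit of each $y^i$ from its own $\lambda$ input fluents, by testing whether they are at least a fixed threshold when read as a binary number. This test has a monotone formula of depth $O(\log\lambda)$. Binary search finds a threshold for which its probability is within $\max(p,q)^\lambda$ of $1/2$. The tuple $(y^1,\dots,y^m)$ is then negligibly far from uniform. Let $\varphi$ be the composed formula. By duplicating subformulas, we may write it as a complete tree with alternating AND and OR levels, whose depth $O(\log\lambda)$ is independent of $\Phi$.

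Training a learner and testing it on a fresh input is a polynomial-time experiment with oracle access to $\Phi$. We may therefore take $\Phi$ to be truly random, changing the error by $o(1)$. With probability $1-o(1)$, none of the fresh pairs $(i,y^i)$ was evaluated during training. The values $g_i(y^i)$ with $|y^i|=\lambda/2$ are then independent fair coins, given all that the learner has seen.

Let $P$ be the probability, over such coins, that $G=1$. Let $G'$ be the result of tossing them again. Up to $o(1)$, the error is at least
$$\mathbb E[\min(P,1-P)]\ge\mathbb E[P(1-P)]=\tfrac12\Pr[G\ne G'].$$

For uniform $y^i$, the two versions of $g_i(y^i)$ are unbiased bits with correlation $1-\alpha$, where $\alpha=\Pr[|y^i|=\lambda/2]\ge1/(\lambda+1)$. These pairs are independent for different $i$. In $\pm1$ notation, majority is $(z_1+z_2+z_3-z_1z_2z_3)/2$. One level therefore takes correlation $\kappa$ to $(3\kappa+\kappa^3)/4$, and takes $\alpha$ to $\alpha(6-3\alpha+\alpha^2)/4$. This is at least $\alpha$ on $[0,1]$, and at least $9\alpha/8$ when $\alpha\le1/2$. After $D$ levels we have $\alpha\ge1/2$, so $\Pr[G\ne G']=\alpha/2\ge1/4$. $\square$

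**Theorem 11 (Hardness below the Threshold)** *Let $p<1-1/k$, and assume that there are pseudorandom functions in $\mathtt{NC}^1$. There is a constant $\varepsilon_0>0$ such that the domains in $\mathcal C^+(k,1)$ that always stabilize within $O(\log n)$ steps are not learnable to error $\varepsilon_0$ at density $p$ in polynomial time. This holds even with queries, and even for recognitive hypotheses.*

**Proof:** Put $\varepsilon_0=\theta^4q^2/20$, and suppose that a learner exists. Draw $\varphi$ as in Lemma 10. The domain $c_\varphi$ has between $\lambda$ and $\mathrm{poly}(\lambda)$ fluents, and stabilizes within $O(\log\lambda)$ steps.

The domains $c_0$ and $c_1$ do not depend on the labels of $\varphi$, and can be built in polynomial time. By Lemma 9, one membership query to $\varphi$ lets us compute the final state of $c_\varphi$ from any initial state. We can thus supply all the learner's observations and answer all its queries.

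To predict $\varphi(x)$, extend $x$ to an initial state by drawing the other fluents at density $p$, conditioned on the state being good. Rejection sampling does this in polynomial time, with failure probability $o(1)$. Return the hypothesis's prediction for $O$.

If the hypothesis is recognitive, choose a fair bit $b$ and propose the final state with $O=b$ and all other fluents true. Return $b$ if it is accepted, and $1-b$ otherwise. The proposal is correct half of the time, and the answer is wrong exactly when the recognizer errs.

Goodness is independent of $x$, and conditioning on it multiplies the error by at most $1/(\theta^4q^2)$. By Lemma 9, our expected error is at most $1/40+1/20+o(1)$. This contradicts Lemma 10. $\square$

**Corollary 12 (The Density Threshold)** *Fix $k\ge2$, $r\ge1$, and a rational $p\in(0,1)$. Under the Factoring Assumption, $\mathcal C^+(k,r)$ is learnable at density $p$ to every fixed error in polynomial time if and only if $p\ge1-1/k$. This holds both with and without queries. For the uniform distribution, the condition is $k=2$.*

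**Proof:** Combine Theorems 4 and 11. $\square$

## Discussion and Conclusions

The closest earlier results are those of Michael (2007), whose reduction uses correlated initial states and restricted queries. We take from it the use of a single non-monotone law to write the output, and the idea of hiding a computation by making every other fluent true. Michael (2011) develops the framework further, with negative results and feasible special cases. Qiu *et al.* (2024) study the learning of discrete dynamical systems from one-step transitions. We know of no earlier result that ties the learnability of causal domains to the density of their initial states.

The value $1-1/k$ is familiar from bootstrap percolation. It is the critical density on the $k$-ary tree when a vertex becomes true once all its children are true (Chalupa, Leath, & Reich 1979; Balogh, Peres, & Pete 2006). Noise sensitivity has been studied for such processes on particular families of graphs (Bartha & Pete 2015; Hartarsky 2018). Our results show that this value is a computational threshold over all arrangements of laws, including those whose outcome depends on the order in which hidden events occur.

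Several of our tools are borrowed. The count in Lemma 1 is a timed version of the bounded search tree for hitting sets (Downey & Fellows 1999). The step from noise stability to learning is due to Klivans, O'Donnell, and Servedio (2004). Alternating computation with restoration, as relays do, goes back to von Neumann (1956).

Theorem 11 cannot be strengthened to rule out weak recognition. At any density, with probability at least $p^r$, the effects of all non-monotone laws of a domain in $\mathcal C^+(k,r)$ are true from the start. Lemma 3 then predicts the final state. Using this prediction on that event, and accepting every proposal otherwise, gives a recognizer with constant advantage. The set of effects can again be found by trying all candidates.

The laws with no preconditions in our construction are only a convenience. Replacing $\emptyset\to u$ by the laws $\{y\}\to u$, for all fluents $y$, changes only the run from the all-false state.

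Some questions remain open. At the exact density $1-1/k$, we do not know whether the dependence on $1/\varepsilon$ can be made polynomial, or whether negative effects can be allowed. Above it, we do not know whether Theorem 7(i) needs queries. The first two questions include the case of two preconditions under the uniform distribution, which lies exactly on the threshold.
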